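\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\defin}[1]{\textbf{#1}}
\renewcommand{\phi}{\varphi}
\renewcommand{\models}{\vDash}
\newcommand{\LD}{\mathcal{L}_{DL}^{+}}
\newcommand{\LE}{\mathcal{L}_{EL}^{+}}
\newcommand{\pre}{\mathit{pre}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Updating the Truth Lemma:\\ Completeness for Finitely Many Endogenized Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Nalls and Bjorndahl axiomatized a logic in which an agent's ability to tell actions apart varies from state to state. We give a short proof that their system is sound and strongly complete, in their setting of finitely many actions with epistemic preconditions, and with their atomic action axiom understood to cover all primitive formulas. The calculation that verifies the action axioms is reversible. Read in one direction it gives their soundness; read in the other it gives the action case of the Truth Lemma. Completeness then follows by ordinary structural induction, with no translation, complexity measure, replacement of equivalents, or bisimulation.
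\end{abstract}

\section{Introduction}

\emph{Dynamic models} were introduced by Nalls and Bjorndahl \cite{NB17} to describe agents who are unsure how other agents perceive an epistemic action. Whereas an \emph{action model} \cite{BMS98,vDvdHK08} settles once and for all which actions each agent can distinguish, a dynamic model lets this depend on the state. The main theorem of \cite{NB17} is a sound and complete axiomatization of the resulting logic, for a finite set of actions with epistemic preconditions, in a language with primitive formulas for the indistinguishability of actions.

Their proof has three parts: a check that the axioms are valid, a canonical model for the formulas without action modalities, and a translation that removes those modalities. The third part is the longest. The translation has ten clauses, and it is justified by two nested inductions on two numerical measures.

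We show that the third part can be dropped, because its work has already been done in the first. Suppose the states of a model are labelled with formulas in a way that respects the truth clauses for atoms, negation, conjunction, and knowledge. In the updated model, put $\phi$ on the state $(w,\sigma)$ whenever $[\sigma]\phi$ was on $w$. The four reduction axioms then say precisely that the new labels respect the same four clauses. So labelled models can be updated, and a Truth Lemma stated for all of them at once can pass from $[\sigma]\phi$ straight to $\phi$.

The simplest earlier method we know for logics of this kind is \emph{inside-out} reduction; see Baltag and Smets \cite[Appendix B]{BS21} and, for public announcements, Benzm\"uller and Pasetto \cite[\S 11]{BP26}. It dispenses with the measures. On top of soundness and static completeness, however, it still needs one induction to eliminate a single modality, another to eliminate them all, and derived rules for replacing provable equivalents under each operator. Our proof needs none of these. Closer to it in spirit are the proofs of Wang and Cao \cite{WC13} and Wang and Aucher \cite{WA13}, which also avoid translation. These work with alternative axioms and a canonical model that has a transition relation for each action; they then use bisimulations to match those transitions with real updates. The step from a maximal consistent set $\Gamma$ to $\{\phi : [\sigma]\phi \in \Gamma\}$ and the use of induction over many models at once belong to that line of work, which has a forerunner in Gerbrandy and Groeneveld \cite{GG97}. Our contribution is to take this step on the updated model itself. This leaves no second structure to compare it with, and lets one calculation serve for both soundness and completeness.

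Section \ref{sec:dyn} recalls the logic and states the theorem. Section \ref{sec:lab} contains the new argument, in two propositions. Section \ref{sec:ax} combines it with the usual canonical model. The only facts we take without proof are the soundness of $\mathsf{S5}$, Lindenbaum's lemma, and the propositional properties of maximal consistent sets.

\section{Dynamic Models} \label{sec:dyn}

The definitions in this section are those of \cite{NB17}. Let $\textsc{prop}$ be a countable set of propositional letters, $G$ a finite set of agents, and $\Sigma$ a finite set of actions. An \defin{atom} $\alpha$ is either a letter $p \in \textsc{prop}$ or a symbol $\xi_{j,\sigma,\tau}$, with $j \in G$ and $\sigma,\tau \in \Sigma$. The language $\LD$ is generated by
$$\phi ::= \alpha \mid \neg\phi \mid \phi \land \psi \mid K_j\phi \mid [\sigma]\phi,$$
with the other connectives as abbreviations. Formulas without action modalities are called \defin{static}, and they make up $\LE$. Each action $\sigma$ has a fixed \emph{precondition} $\pre_\sigma$, a static formula whose atoms lie in $\textsc{prop}$.

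A \defin{dynamic model} $M = \langle W, \{\sim_j\}_{j \in G}, \{f_j\}_{j \in G}, V \rangle$ consists of a set $W$ of states, equivalence relations $\sim_j$ on $W$, a valuation $V : \textsc{prop} \to 2^W$, and functions $f_j : W \to 2^{\Sigma \times \Sigma}$ such that:
\begin{description}
\item[(C1)] $f_j$ is constant on each $\sim_j$-class;
\item[(C2)] every value of $f_j$ is an equivalence relation on $\Sigma$.
\end{description}
Negation and conjunction are classical, and the remaining truth clauses are
$$
\begin{array}{lcl}
(M,w) \models p & \textrm{iff} & w \in V(p)\\
(M,w) \models \xi_{j,\sigma,\tau} & \textrm{iff} & (\sigma,\tau) \in f_j(w)\\
(M,w) \models K_j\phi & \textrm{iff} & (M,v) \models \phi \textrm{ whenever } w \sim_j v\\
(M,w) \models [\sigma]\phi & \textrm{iff} & (w,\sigma) \in W^+ \textrm{ implies } (M^+,(w,\sigma)) \models \phi.
\end{array}
$$
Here the \defin{updated model} $M^+$ is given by
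$$
\begin{array}{rcl}
W^+ & = & \{(w,\sigma) : (M,w) \models \pre_\sigma\}\\
(w,\sigma) \sim_j^+ (v,\tau) & \textrm{iff} & w \sim_j v \textrm{ and } (\sigma,\tau) \in f_j(w)\\
f_j^+(w,\sigma) & = & f_j(w)\\
(w,\sigma) \in V^+(p) & \textrm{iff} & w \in V(p).
\end{array}
$$
This is again a dynamic model.\footnote{We allow an empty set of states, since $W^+$ may be empty. This has no effect on validity or consequence.} Indeed, $\sim_j^+$ only relates pairs lying over the same $\sim_j$-class, and over each class it compares second coordinates by one fixed equivalence relation. So it is an equivalence relation, and $f_j^+$ inherits (C1) and (C2) from $f_j$. Note also that $(w,\sigma)$ satisfies the same atoms as $w$.

The proof system, with its original numbering, is as follows.
\begin{enumerate}
\item Propositional tautologies
\item $K_j(\phi \to \psi) \to (K_j\phi \to K_j\psi)$
\item $K_j\phi \to \phi$
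\item $K_j\phi \to K_jK_j\phi$
\item $\neg K_j\phi \to K_j\neg K_j\phi$
\item $\xi_{j,\sigma,\sigma}$, \quad $\xi_{j,\sigma,\tau} \to \xi_{j,\tau,\sigma}$, \quad $\xi_{j,\sigma,\tau} \to (\xi_{j,\tau,\rho} \to \xi_{j,\sigma,\rho})$
\item $\xi_{j,\sigma,\tau} \to K_j\xi_{j,\sigma,\tau}$
\item Modus ponens
\item Necessitation for $K_j$: if $\vdash \phi$ then $\vdash K_j\phi$
\item
\begin{enumerate}
\item $[\sigma](\phi \to \psi) \to ([\sigma]\phi \to [\sigma]\psi)$
\item $[\sigma]\alpha \leftrightarrow (\pre_\sigma \to \alpha)$
\item $[\sigma]\neg\phi \leftrightarrow (\pre_\sigma \to \neg[\sigma]\phi)$
\item $[\sigma](\phi \land \psi) \leftrightarrow ([\sigma]\phi \land [\sigma]\psi)$
\item $[\sigma]K_j\phi \leftrightarrow \big(\pre_\sigma \to \bigwedge_{\tau \in \Sigma}(\xi_{j,\sigma,\tau} \to K_j[\tau]\phi)\big)$
\end{enumerate}
\item Necessitation for $[\sigma]$: if $\vdash \phi$ then $\vdash [\sigma]\phi$
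\end{enumerate}
In \cite{NB17}, scheme (10b) is written with the letter $p$, and the $\xi_{j,\sigma,\tau}$ are introduced as further primitive formulas. We read the scheme as covering them too. The translation in \cite{NB17} requires this reading, and Example \ref{exa:xi} shows that the theorem does as well.

Write $\Gamma \vdash \phi$ if some finite conjunction of members of $\Gamma$ provably implies $\phi$. Write $\Gamma \models \phi$ if, in every dynamic model, each state satisfying all of $\Gamma$ satisfies $\phi$.

\begin{theorem} \label{thm:main}
Let $\Sigma$ be finite, with preconditions as above. For all $\Gamma \subseteq \LD$ and $\phi \in \LD$, we have $\Gamma \vdash \phi$ if and only if $\Gamma \models \phi$.
\end{theorem}

The case $\Gamma = \emptyset$ is the theorem of Nalls and Bjorndahl.

\subsection{Limitations of the usual induction}

The usual Truth Lemma speaks only of the canonical model $M^c$. Its induction halts at $[\sigma]\phi$, where one needs to know about $\phi$ in the different model $(M^c)^+$. Reduction gets around this by changing the formula, at the price of leaving its subformulas behind.

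\begin{example} \label{exa:nest}
None of (10b)--(10e) has $[\sigma][\tau]K_jp$ as its left side. One must first replace the inner formula by an equivalent, obtaining
$$[\sigma]\Big(\pre_\tau \to \bigwedge_{\rho \in \Sigma}\big(\xi_{j,\tau,\rho} \to K_j(\pre_\rho \to p)\big)\Big).$$
Then $[\sigma]$ has to be pushed through every precondition, although none of these need occur in the original formula. \qed
\end{example}

We will keep the formula as it is and let the model change.

\section{Updated Labellings} \label{sec:lab}

A \defin{labelling} of a dynamic model $M$ is a relation $\Vdash$ between its states and the formulas of $\LD$ such that, for all states $w$, atoms $\alpha$, agents $j$, and formulas $\phi,\psi \in \LD$:
$$
\begin{array}{llcl}
\textbf{(L1)} & w \Vdash \alpha & \textrm{iff} & (M,w) \models \alpha\\
\textbf{(L2)} & w \Vdash \neg\phi & \textrm{iff} & w \nVdash \phi\\
\textbf{(L3)} & w \Vdash \phi \land \psi & \textrm{iff} & w \Vdash \phi \textrm{ and } w \Vdash \psi\\
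\textbf{(L4)} & w \Vdash K_j\phi & \textrm{iff} & v \Vdash \phi \textrm{ whenever } w \sim_j v.
\end{array}
$$
This is a version of the familiar notion of a Hintikka structure. It places no condition on which states carry $[\sigma]\phi$. We say that $\Vdash$ \defin{validates} a formula if every state carries it.

Truth in $M$ is one labelling. Since (L1)--(L4) are the recursion that defines truth for static formulas, every labelling agrees with truth on these. In particular,
\begin{equation} \label{eq:pre}
w \Vdash \pre_\sigma \quad\textrm{iff}\quad (w,\sigma) \in W^+.
\end{equation}

\begin{proposition} \label{pro:upd}
Let $\Vdash$ be a labelling of $M$. Let $\Vdash^+$ be any relation between $W^+$ and $\LD$ such that, for all $w \in W$, $\sigma \in \Sigma$, and $\phi \in \LD$,
\begin{equation} \label{eq:upd}
w \Vdash [\sigma]\phi \quad\textrm{iff}\quad \big((w,\sigma) \in W^+ \textrm{ implies } (w,\sigma) \Vdash^+ \phi\big).
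\end{equation}
Then $\Vdash$ validates all instances of (10b)--(10e) if and only if $\Vdash^+$ is a labelling of $M^+$.
\end{proposition}

\begin{proof}
Fix $w$ and $\sigma$, and put $x = (w,\sigma)$. We evaluate the two sides of each scheme at $w$ under $\Vdash$, using \eqref{eq:pre} and \eqref{eq:upd}. If $x \notin W^+$, both sides always hold. If $x \in W^+$, they amount to the following.
$$
\begin{array}{l@{\qquad}l@{\qquad}l}
& \textit{left side} & \textit{right side}\\[2pt]
\textrm{(10b)} & x \Vdash^+ \alpha & (M^+,x) \models \alpha\\
\textrm{(10c)} & x \Vdash^+ \neg\phi & x \nVdash^+ \phi\\
\textrm{(10d)} & x \Vdash^+ \phi \land \psi & x \Vdash^+ \phi \textrm{ and } x \Vdash^+ \psi\\
\textrm{(10e)} & x \Vdash^+ K_j\phi & y \Vdash^+ \phi \textrm{ whenever } x \sim_j^+ y
\end{array}
$$
The first row uses (L1) and the fact that $w$ and $x$ satisfy the same atoms. For the last, the right side of (10e) says that $v \Vdash [\tau]\phi$ whenever $(\sigma,\tau) \in f_j(w)$ and $w \sim_j v$. By \eqref{eq:upd}, this means that $(v,\tau) \Vdash^+ \phi$ for every such pair $(v,\tau)$ in $W^+$, and these pairs are exactly the $y$ with $x \sim_j^+ y$.

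The four rows are the conditions (L1)--(L4) for $\Vdash^+$ at $x$.
\end{proof}

To apply this, we need to know that impossible actions are handled correctly:\footnote{For public announcements, this scheme is singled out in \cite{WC13}. Its derivation is our only use of (10a) in proving completeness.}
\begin{equation} \label{eq:vac}
\vdash \neg\pre_\sigma \to [\sigma]\phi.
\end{equation}
Indeed, (10c) gives $\vdash \neg\pre_\sigma \to [\sigma]\neg\neg\phi$, while rule 11 and (10a) turn the tautology $\neg\neg\phi \to \phi$ into $\vdash [\sigma]\neg\neg\phi \to [\sigma]\phi$.

\begin{proposition}[Truth Lemma] \label{pro:truth}
If a labelling $\Vdash$ of a dynamic model $M$ validates every theorem, then for all $w \in W$ and $\phi \in \LD$,
$$w \Vdash \phi \quad\textrm{iff}\quad (M,w) \models \phi.$$
\end{proposition}

\begin{proof}
We use structural induction on the formula, for all such $M$ and $\Vdash$ at once. Conditions (L1)--(L4) settle every case except $[\sigma]\phi$. For that case, define, for $(v,\tau) \in W^+$ and $\psi \in \LD$,
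$$(v,\tau) \Vdash^+ \psi \quad\textrm{iff}\quad v \Vdash [\tau]\psi.$$
Then \eqref{eq:upd} holds: by definition for pairs in $W^+$, and by \eqref{eq:pre} and \eqref{eq:vac} for all other pairs. So $\Vdash^+$ is a labelling of $M^+$ by Proposition \ref{pro:upd}, and it validates every theorem by rule 11. By the inductive hypothesis, it agrees with truth in $M^+$ on $\phi$. The right side of \eqref{eq:upd} is therefore the truth condition for $[\sigma]\phi$ at $(M,w)$.
\end{proof}

\subsection{Returning to the example}

For the formula of Example \ref{exa:nest}, the induction visits $[\sigma][\tau]K_jp$ in $M$, then $[\tau]K_jp$ in $M^+$, then $K_jp$ and $p$ in $M^{++}$. Nested actions need no case of their own. This is because Proposition \ref{pro:upd} is not proved by induction: it checks the four clauses for all formulas at once, without asking whether the labels are true.

\section{Axiomatization} \label{sec:ax}

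It remains to place each consistent set on a state of some labelled model. The standard canonical model for $\mathsf{S5}$ \cite{FHMV}, with the functions $f_j$ defined as in \cite{NB17}, does this. We include the verification.

\subsection{The canonical model} \label{sec:can}

Let $W^c$ be the set of maximal consistent subsets of $\LD$. By Lindenbaum's lemma, every consistent set is contained in one. Define $M^c$ by
\begin{itemize}
\item $\Delta \sim_j^c \Theta$ iff $\Delta$ and $\Theta$ contain the same formulas of the form $K_j\psi$;
\item $f_j^c(\Delta) = \{(\sigma,\tau) : \xi_{j,\sigma,\tau} \in \Delta\}$;
\item $V^c(p) = \{\Delta : p \in \Delta\}$.
\end{itemize}

\begin{proposition} \label{pro:can}
$M^c$ is a dynamic model. Setting $\Delta \Vdash \phi$ iff $\phi \in \Delta$ defines a labelling of it that validates every theorem.
\end{proposition}

\begin{proof}
Each $\sim_j^c$ is plainly an equivalence relation. Axioms 3 and 7 make $\xi_{j,\sigma,\tau}$ equivalent to $K_j\xi_{j,\sigma,\tau}$, which gives (C1), and axiom 6 gives (C2). Condition (L1) holds by definition. Maximal consistent sets satisfy (L2) and (L3) and contain every theorem.

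The forward direction of (L4) follows from axiom 3. Conversely, suppose $\phi \in \Theta$ whenever $\Delta \sim_j^c \Theta$. Let $X$ consist of the members of $\Delta$ of the form $K_j\psi$ or $\neg K_j\psi$. Every maximal consistent extension of $X$ is $\sim_j^c$-related to $\Delta$, so $X \cup \{\neg\phi\}$ is inconsistent. Thus $\vdash \chi_1 \to (\cdots \to (\chi_n \to \phi))$ for some $\chi_i \in X$. Rule 9 and axiom 2 give
$$\vdash K_j\chi_1 \to (\cdots \to (K_j\chi_n \to K_j\phi)).$$
Each $K_j\chi_i$ lies in $\Delta$ by axiom 4 or 5, so $K_j\phi \in \Delta$.
\end{proof}

\subsection{Soundness and completeness of $\LD$}

\begin{proof}[Proof of Theorem \ref{thm:main}]
($\Rightarrow$) Items 1--5, 8, and 9 form $\mathsf{S5}$, which is sound for equivalence relations. Axioms 6 and 7 hold by (C2) and (C1), respectively. Axiom (10a) is immediate from the truth clause for $[\sigma]$, and rule 11 preserves validity because $M^+$ is a dynamic model. Finally, truth in $M$ and truth in $M^+$ are labellings related by \eqref{eq:upd}, so (10b)--(10e) are valid by Proposition \ref{pro:upd}.

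($\Leftarrow$) If $\Gamma \nvdash \phi$, extend $\Gamma \cup \{\neg\phi\}$ to some $\Delta \in W^c$. By Propositions \ref{pro:truth} and \ref{pro:can}, every member of $\Delta$ is true at $(M^c,\Delta)$. Hence $\Gamma \nvDash \phi$.
\end{proof}

\subsection{Static formulas and atoms}

The proof is now finished, and nothing below is used in it. We first recover the two intermediate results of \cite{NB17}, static completeness and reducibility.

\begin{corollary}
Under the assumptions of Theorem \ref{thm:main}, items 1--9 are sound and strongly complete for $\LE$, and every formula of $\LD$ is provably equivalent in the full system to a static one.
\end{corollary}

\begin{proof}
Section \ref{sec:can} uses only items 1--9, so it can be carried out within $\LE$, where (L1)--(L4) define truth. This gives the first claim.

For the second, Theorem \ref{thm:main} lets us argue semantically, and the usual inside-out elimination applies. For static $\psi$, induction on $\psi$ using (10b)--(10e) gives a static equivalent of $[\sigma]\psi$ for every $\sigma$. Each truth clause respects equivalence over the class of dynamic models, so we may remove action modalities one at a time, always choosing an innermost one.
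\end{proof}

Lastly, we justify our reading of (10b).

\begin{example} \label{exa:xi}
Suppose there are an agent $j$, two distinct actions $\tau$ and $\rho$, and an action $\sigma$ whose precondition is satisfiable. Alter the semantics so that updating resets each $f_i^+$, for $i \in G$, to the constant $\Sigma \times \Sigma$, and leave the other three clauses defining $M^+$ unchanged. Updates are still dynamic models. The soundness proof goes through, except for the first row of the table in Proposition \ref{pro:upd} when $\alpha \notin \textsc{prop}$. So the system with (10b) restricted to $\textsc{prop}$ is sound for the altered semantics.

Now take a model in which $f_j$ is constantly the identity relation and some state $w$ satisfies $\pre_\sigma$. In the altered semantics,
$$[\sigma]\xi_{j,\tau,\rho} \leftrightarrow (\pre_\sigma \to \xi_{j,\tau,\rho})$$
fails at $w$, so the restricted system cannot prove it. Since this formula is valid in the intended semantics, the restricted system is incomplete. \qed
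\end{example}

\begin{thebibliography}{9}

\bibitem{BMS98}
A.~Baltag, L.~S.~Moss \& S.~Solecki (1998):
\emph{The logic of public announcements, common knowledge, and private suspicions}.
In: Proceedings of TARK 1998.

\bibitem{BS21}
A.~Baltag \& S.~Smets (2021):
\emph{Learning what others know}.
arXiv:2109.07255.

\bibitem{BP26}
C.~Benzm\"uller \& L.~Pasetto (2026):
\emph{Sound and complete calculi for deep and shallow embeddings of modal logics in HOL}.
arXiv:2612.08781.

\bibitem{vDvdHK08}
H.~van Ditmarsch, W.~van der Hoek \& B.~Kooi (2008):
\emph{Dynamic Epistemic Logic}.
Springer.

\bibitem{FHMV}
R.~Fagin, J.~Y.~Halpern, Y.~Moses \& M.~Y.~Vardi (1995):
\emph{Reasoning About Knowledge}.
MIT Press.

\bibitem{GG97}
J.~Gerbrandy \& W.~Groeneveld (1997):
\emph{Reasoning about information change}.
Journal of Logic, Language and Information 6, pp.~147--169.

\bibitem{NB17}
W.~Nalls \& A.~Bjorndahl (2017):
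\emph{Endogenizing epistemic actions}.
In: Proceedings of TARK 2017. arXiv:1707.08758.

\bibitem{WA13}
Y.~Wang \& G.~Aucher (2013):
\emph{An alternative axiomatization of DEL and its applications}.
In: Proceedings of IJCAI 2013.

\bibitem{WC13}
Y.~Wang \& Q.~Cao (2013):
\emph{On axiomatizations of public announcement logic}.
Synthese 190, pp.~103--134.

\end{thebibliography}

\end{document}
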